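\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rtan}{r^{\mathrm{tan}}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{How Much Optimism Does Anchored Gradient Descent Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider inclusions $0\in F(z)+A(z)$ with a Lipschitz monotone $F$ and a maximally monotone $A$. After $T$ iterations, anchored gradient descent has residual $O(1/\sqrt T)$, and an optimistic correction in every iteration improves this to the optimal $O(1/T)$. We determine, up to logarithms, how many corrections acceleration requires. If all but $S-1$ steps are anchored gradient steps and the remaining ones are arbitrary linear-span steps, the optimal residual is $\widetilde\Theta(1/\sqrt{ST})$ for every $1\le S\le T$. In particular, anchoring alone cannot improve the exponent $1/2$, and the rate $O(1/T)$ needs $\widetilde\Omega(T)$ corrections. The lower bound holds on one unconstrained smooth convex-concave problem simultaneously for all real step sizes and anchoring weights, even if they are chosen with full knowledge of the problem. It also covers all averages of the iterates. No affine instance can prove it, because on affine problems anchoring alone attains $O(1/T)$.
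\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
The subject of this paper is the monotone inclusion
\begin{equation}\label{eq:mi}
0\in F(z)+A(z),
\end{equation}
with $F:\R^d\to\R^d$ monotone and $L$-Lipschitz and $A:\R^d\rightrightarrows\R^d$ maximally monotone. Accuracy is measured by the tangent residual $\rtan_{F,A}(z):=\dist(0,F(z)+A(z))$, and $R$ denotes the distance from the initial point $z_0$ to a solution.

\begin{example}[Saddle operators]\label{ex:saddle}
A smooth convex-concave function $\Phi(\xi,\zeta)$ has the monotone \emph{saddle operator} $F=(\nabla_\xi\Phi,-\nabla_\zeta\Phi)$. For $A=0$, the solutions of \eqref{eq:mi} are the saddle points of $\Phi$, and the tangent residual is $\norm{\nabla\Phi}$.
\end{example}

\paragraph{Anchoring and Optimism.} Gradient descent need not converge on \eqref{eq:mi}. Pulling the iterates toward $z_0$, as in Halpern's iteration \cite{Hal67}, gives proximal anchored gradient descent:
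\begin{equation}\label{eq:pagd}\tag{P-AGD}
z_{t+1}=J_{\alpha_tA}\bigl[z_t-\alpha_tF(z_t)+\beta_t(z_0-z_t)\bigr].
\end{equation}
Ryu, Yuan, and Yin \cite{RYY19} introduced this method for $A=0$. Surina et al.\ \cite{SST26} proved the last-iterate rate $O(LR/\sqrt T)$ in that case, and Cai and Zheng \cite{CZ26} proved it for general $A$. A different remedy is optimism: the extragradient and optimistic gradient methods \cite{Kor76,Pop80} take a tentative step and later retract it. Methods that use both ideas reach the optimal rate $O(LR/T)$ \cite{YR21,LK21,KG22,COZ24}.

\paragraph{Is Optimism Necessary?} Cai and Zheng arrange these results into a landscape in which anchoring alone gives $1/\sqrt T$ and added optimism gives $1/T$. The first entry is an upper bound for one schedule, so it leaves open whether a better choice of $(\alpha_t,\beta_t)$ makes optimism unnecessary.

There are reasons to suspect that it might. Step sizes alone accelerate gradient descent in convex minimization \cite{AP25}. Negative, player-dependent step sizes make gradient descent-ascent optimal on bilinear games \cite{SA25}. Moreover, with real coefficients \ref{eq:pagd} itself attains $O(LR/T)$ on unconstrained affine problems, and given enough steps it can imitate any linear-span method on any unconstrained problem (Proposition~\ref{prop:power}).

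\subsection{Our Results}
We show that optimism is necessary, and we find how much of it each rate requires. Divide a run of $T$ steps into $S$ \emph{phases}. At the start of a phase, the method may jump to any point in the linear span of what it has seen, and may choose new anchors in that span. Inside a phase, it takes anchored gradient steps. An extragradient correction, an optimistic step, a momentum step, and a restart each cost one phase. Definition~\ref{def:run} gives the precise model.

\begin{theorem}[Summary of Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:intro}
For all $1\le S\le T$, the best worst-case tangent residual attainable with $T$ steps and $S$ phases lies between
\[
\frac{c\,LR}{\sqrt{ST}\,\log^4(2T)}\qquad\text{and}\qquad\frac{C\,LR}{\sqrt{ST}},
\]
where $c,C>0$ are absolute constants. For each $(S,T)$, a single unconstrained convex-concave problem gives the lower bound for all runs.
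\end{theorem}

\paragraph{No Tuning Replaces Optimism.} For $S=1$, the lower bound applies to every sequence with
\[
z_{t+1}\in z_0+\spn\{z_t-z_0,\,F(z_t)\}.
\]
This includes long and negative steps, anchoring weights outside $[0,1]$, randomized and adaptive rules, exact search over the displayed plane, and the best schedule in hindsight. The output may be any point in the span of the whole trajectory. Hence the rate of \cite{SST26,CZ26} is optimal, up to logarithms, among methods that update one vector in place using a fixed anchor.

\paragraph{The Full Landscape.} A method that corrects its iterate or moves its anchor once every $M$ steps has optimal rate $\widetilde\Theta(LR\sqrt M/T)$; see Table~\ref{tab:landscape}. Near-optimal methods based on moving the anchor, such as that of Abe et al.\ \cite{ASAI25}, must therefore move it with an average spacing that is at most polylogarithmic. Our instance is strongly monotone. It thus also shows that, at condition number $\kappa$, reducing the distance to the solution by a factor greater than $12$ requires $ST=\widetilde\Omega(\kappa^2)$.

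\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Mechanism & Phases & Upper bound & Lower bound\\
\midrule
Anchoring alone & $1$ & $O(1/\sqrt T)$ \cite{SST26,CZ26} & $\widetilde\Omega(1/\sqrt T)$ [this work]\\
Occasional optimism & $S$ & $O(1/\sqrt{ST})$ [this work] & $\widetilde\Omega(1/\sqrt{ST})$ [this work]\\
Optimism throughout & $\Theta(T)$ & $O(1/T)$ \cite{YR21,KG22,COZ24} & $\Omega(1/T)$ \cite{YR21}\\
\bottomrule
\end{tabular}
\caption{The residual after $T$ steps, in units of $LR$.}\label{tab:landscape}
\end{table}

\paragraph{Earlier Lower Bounds.} To our knowledge, the best published lower bound for \ref{eq:pagd} with unrestricted coefficients is the general $\Omega(LR/T)$ bound of Yoon and Ryu \cite{YR21}. Golowich et al.\ \cite{GPDO20} prove $\Omega(LR/\sqrt T)$ for the last iterate of stationary methods, whose coefficients do not change over time. Both proofs use affine operators, which cannot give our result. For gradient descent in convex minimization, Ma and Chen \cite{MC26} and Jeong and Hong \cite{JH26} recently proved limits on what predetermined step sizes can achieve. There the instance may depend on the schedule. Here the schedule may depend on the instance.

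\paragraph{Scope.} Our two bounds differ by a factor $\log^4(2T)$, which we have not removed. The hard instance has dimension polynomial in $T$. As in \ref{eq:pagd}, the coefficients are scalars shared by all coordinates, so the player-dependent steps of \cite{SA25} are outside the model.

\paragraph{Proof Idea of Theorem~\ref{thm:intro}.} The instance has a slow chain of coordinates, which must be activated in order, and many rapidly rotating coordinates, which we call \emph{markers}. We rescale the trajectory so that a marker keeps its modulus whenever nothing drives it. In these units, advancing along the chain shrinks the active coordinate geometrically. A link works only if its coordinate is not negligible relative to the whole iterate. To advance far, the method must therefore erase the markers it has excited.

Signed steps can erase any one marker. We arrange the markers in a binary tree, in which exciting a marker excites one child and erasing it excites the other. The two children are never driven at the same time, so erasing a tree of logarithmic depth takes more steps than a phase contains. The only alternative is to climb part of the chain a second time. This doubles the cost at regular intervals along the chain, and so each phase advances through only $O(\log^4T)$ links.

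Chains with thresholds are a standard tool in oracle lower bounds \cite{WS16,CDHS20}. The cancellations that we must rule out resemble uncomputation in reversible computing \cite{Ben73}. The marker tree and the doubling arguments are the new ingredients. For the upper bound, we use the theorem of \cite{CZ26} inside an inexact anchored proximal scheme.

\section{Preliminaries}
All norms are Euclidean, we identify $\mathbb C$ with $\R^2$, and $(s)_+:=\max\{s,0\}$. Our standing assumptions are the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $F$ is monotone and $L$-Lipschitz on $\R^d$.
\item $A$ is maximally monotone.
\item Problem \eqref{eq:mi} has a solution $z^\star$. We set $R:=\norm{z_0-z^\star}$.
\end{enumerate}
Then $F+A$ is maximally monotone as well. For $\alpha>0$, the resolvents $J_{\alpha A}:=(\mathrm{Id}+\alpha A)^{-1}$ and $J_{\alpha(F+A)}$ are everywhere defined and nonexpansive. We call $F$ \emph{$\mu$-strongly monotone} if $\ip{F(z)-F(w)}{z-w}\ge\mu\norm{z-w}^2$ for all $z,w$.

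\subsection{Runs and Phases}
Given points $z_0,\dots,z_T$, let
\[
W_s:=z_0+\spn\{z_t-z_0,\ F(z_t):\ t<s\},\qquad 0\le s\le T+1.
\]

\begin{definition}\label{def:run}
The sequence $z_0,\dots,z_T$ is an \emph{$S$-phase run} if $\{0,\dots,T\}$ can be cut into at most $S$ intervals, called phases, as follows. If a phase begins at index $s$, then $z_s\in W_s$, and each later point of that phase has the form
\begin{equation}\label{eq:run}
z_{t+1}=J_{\alpha_tA}\bigl[z_t-\alpha_tF(z_t)+\beta_t(a_t-z_t)\bigr],\qquad a_t\in W_s.
\end{equation}
Here $\beta_t\in\R$ and $\alpha_t>0$. When $A=0$, the resolvent is the identity and we allow every $\alpha_t\in\R$.
\end{definition}

Since $W_0=\{z_0\}$, one-phase runs are exactly the trajectories of \ref{eq:pagd}. The definition places no restriction on how the coefficients, anchors, or phase lengths are selected.

\subsection{Two Known Results}
The first result is \cite[Theorem~2]{CZ26} with $\gamma=2$.

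\begin{proposition}[Cai and Zheng]\label{prop:cz}
Assume \textup{(A1)--(A3)} and run \ref{eq:pagd} with $\alpha_t=1/(L\sqrt{t+2})$ and $\beta_t=2/(t+2)$. Define
\[
c_{t+1}:=\bigl(z_t-\alpha_tF(z_t)+\beta_t(z_0-z_t)-z_{t+1}\bigr)/\alpha_t\in A(z_{t+1}).
\]
Then $\norm{F(z_t)+c_t}\le224\,LR/\sqrt{t+1}$ for all $t\ge1$.
\end{proposition}

The second is the extension theorem of Wells \cite{Wel73}; see also \cite{LeG09}.

\begin{proposition}[Wells]\label{prop:wells}
Let $D\subseteq\R^d$ be closed and $q>0$. Suppose that $f:D\to\R$ and $G:D\to\R^d$ satisfy, for all $a,b\in D$,
\[
f(b)\le f(a)+\tfrac12\ip{G(a)+G(b)}{b-a}+\tfrac q4\norm{a-b}^2-\tfrac1{4q}\norm{G(a)-G(b)}^2.
\]
Then some $P:\R^d\to\R$ with $q$-Lipschitz gradient has $P=f$ and $\nabla P=G$ on $D$.
\end{proposition}

\subsection{What One Phase Can Do}
The next proposition is not used in the main proofs. It explains why the lower bound needs a nonlinear operator and why its proof has to count steps.

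\begin{proposition}\label{prop:power}
Let $A=0$.
\begin{enumerate}[label=(\roman*)]
\item For every $T$, some predetermined one-phase schedule gives $\norm{F(z_T)}=O(LR/T)$ on all affine operators satisfying \textup{(A1)} and \textup{(A3)}.
\item For every continuous $F$, each iterate of each linear-span method is a limit of endpoints of one-phase runs of unrestricted length.
\end{enumerate}
\end{proposition}

\begin{proof}
Translate so that $z_0=0$.

(i) Write $F(z)=Gz+F(0)$ and take $\beta_t=1$. The update is then Horner's rule:
\[
z_T=\sum_{j=0}^{T-1}\Bigl(\prod_{i=0}^{j}(-\alpha_{T-1-i})\Bigr)G^jF(0).
\]
This realizes every polynomial in $G$ of degree $T-1$ whose coefficients are all nonzero. After $\lfloor T/2\rfloor$ iterations, the method of \cite{YR21} has residual $O(LR/T)$, and its iterate is a fixed polynomial in $G$ of degree less than $T$ applied to $F(0)$. Since $\norm G\le L$ and $\norm{F(0)}\le LR$, a small enough perturbation of the coefficients preserves this bound uniformly.

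(ii) Write $z\rightsquigarrow w$ if $w$ is a limit of points reachable from $z$ by steps anchored at $0$. This relation is transitive by continuity. Hence $\mathcal V:=\{v: z\rightsquigarrow z+cv\text{ for all }z\text{ and all }c\in\R\}$ is a linear subspace. For $v\in\mathcal V$ and $\eta\neq0$, put $g:=F(v+\eta z)$. Then
\[
z\rightsquigarrow\eta z\rightsquigarrow\eta z+v\rightsquigarrow\eta z+v+\eta cg\rightsquigarrow\eta z+\eta cg\rightsquigarrow z+cg.
\]
Letting $\eta\to0$ gives $F(v)\in\mathcal V$. Thus $\mathcal V$ contains all iterates of all linear-span methods.
\end{proof}

\section{Main Results}

\begin{theorem}[Lower bound for all runs]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $L,R>0$ and all integers $1\le S\le T$. In some dimension polynomial in $T$, there is a convex-concave function $\Phi$ whose saddle operator $F$ is $L$-Lipschitz and $\mu$-strongly monotone with
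\[
\mu\ge\frac{cL}{\sqrt{ST}\,\log^4(2T)},
\]
and whose saddle point satisfies $\norm{z^\star}=R$. For $A=0$, every $S$-phase run $z_0=0,z_1,\dots,z_T$ and every $z\in W_{T+1}$ satisfy
\begin{equation}\label{eq:lower}
\norm{z-z^\star}\ge\frac R{12}\qquad\text{and}\qquad\norm{F(z)}\ge\frac{\mu R}{12}.
\end{equation}
\end{theorem}

Strong convexity-concavity turns \eqref{eq:lower} into the gap bound $\Phi(\xi,\zeta^\star)-\Phi(\xi^\star,\zeta)\ge\mu R^2/288$ for $z=(\xi,\zeta)\in W_{T+1}$. So the same trade-off limits the duality gap of averaged iterates.

\begin{theorem}[Matching last-iterate rate]\label{thm:upper}
Assume \textup{(A1)--(A3)}. For all $1\le S\le T$, there is an $S$-phase run, with coefficients depending only on $(L,S,T)$, such that
\[
\rtan_{F,A}(z_T)\le\frac{CLR}{\sqrt{ST}}
\]
for an absolute constant $C$.
\end{theorem}

We prove Theorem~\ref{thm:lower} in five steps. Step~1 constructs a strongly monotone operator. Steps~2 and~3 analyze its chain and its markers. Step~4 combines them to bound the progress made in one phase, and Step~5 sums over phases and passes to a convex-concave function. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}.

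\section{Proof of the Lower Bound}
Fix $1\le S\le T$ and set
\begin{gather*}
p:=\max\{p_0,\lceil3\log_2(2T)\rceil\},\qquad B:=2^p,\qquad M:=\Bigl\lceil\frac{T+1}S\Bigr\rceil,\qquad\eps:=\frac1{4\sqrt M},\\
m:=8p^3(p+1),\qquad n:=4S(m+1)+2,\qquad\delta:=B^{-3p},\qquad\tau_r:=B^{-2r-6}.
\end{gather*}
Here $M$ will bound the length of a phase, $m$ will bound its progress, and $n$ is the length of the chain. Since $S\le B^{1/3}$, we have $n^2=O(B^{2/3}p^8)$. We may therefore fix an absolute constant $p_0\ge13$ so large that
\begin{equation}\label{eq:params}
n^2\le B/1000,\qquad n\ge10^5,\qquad M\le B,\qquad1/\eps\le B,\qquad\tau_r\ge B^5\delta\quad(0\le r\le p).
\end{equation}

\subsection{Step 1: The Hard Operator}
Let $\Sigma$ be the set of words over $\{-,+\}$ of length at most $p+1$, viewed as a binary tree with root $\emptyset$. A point $z=(x,y)$ has \emph{chain coordinates} $x_j\in\R$ and \emph{markers} $y_{j,\sigma}\in\mathbb C$, where $1\le j\le n$ and $\sigma\in\Sigma$. We also use the rescaled markers
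\[
Y_{j,\sigma}:=\frac{y_{j,\sigma}}{\eps\,\delta^{|\sigma|+1}}.
\]
Define the links $f_j$ and the gates $\phi_{j,\sigma}$ by
\[
f_j(z):=\Bigl(1-\frac2n\Bigr)\Bigl(|x_j|-\frac{\norm z}B\Bigr)_+,\qquad\phi_{j,\emptyset}(z):=\Bigl(|x_j|-\frac{\norm z}{2B}\Bigr)_+,
\]
and, for a word $\sigma$ of length $r\le p$,
\begin{align*}
\phi_{j,\sigma-}(z)&:=\min\bigl\{\phi_{j,\sigma}(z),\ (2\norm z-|Y_{j,\sigma}|/\tau_r)_+\bigr\},\\
\phi_{j,\sigma+}(z)&:=\min\bigl\{\phi_{j,\sigma}(z),\ (|Y_{j,\sigma}|/\tau_r-2\norm z)_+\bigr\}.
\end{align*}
These formulas give three properties of the gates.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item $0\le\phi_{j,\sigma\pm}(z)\le\phi_{j,\sigma}(z)\le\norm z$, and $\phi_{j,\sigma-}(z)\,\phi_{j,\sigma+}(z)=0$.
\item If $|Y_{j,\sigma}|\le\tau_r\norm z$, then $\phi_{j,\sigma-}(z)=\phi_{j,\sigma}(z)$.
\item If $|Y_{j,\sigma}|\ge3\tau_r\norm z$, then $\phi_{j,\sigma+}(z)=\phi_{j,\sigma}(z)$.
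\end{enumerate}
Let $N=(N_x,N_y)$, where
\[
N_x(z):=\bigl(0,f_1(z),\dots,f_{n-1}(z)\bigr),\qquad N_y(z):=\bigl(\delta^{|\sigma|+1}\phi_{j,\sigma}(z)\bigr)_{j,\sigma}.
\]
The map $N$ is positively homogeneous. Let $Q(x,y):=(0,\ii y)$, which is a skew-symmetric real linear map, and let $e_1$ be the unit vector of the coordinate $x_1$. The hard operator is
\begin{equation}\label{eq:F}
F(z):=Qz+\eps\bigl(z-N(z)-e_1\bigr).
\end{equation}
Finally, let $V_k$ be the subspace on which $x_j=0$ and $y_{j,\sigma}=0$ for all $j>k$ and all $\sigma$. The functions $f_j$ and $\phi_{j,\sigma}$ vanish when $x_j=0$, so
\begin{equation}\label{eq:chain}
F(V_k)\subseteq V_{k+1}.
\end{equation}

\begin{lemma}\label{lem:instance}
The map $N$ is $(1-1/n)$-Lipschitz. The operator $F$ is $2$-Lipschitz and $(\eps/n)$-strongly monotone. Its zero $z^\star$ is nonzero and satisfies $\dist(z^\star,V_{n/2})\ge\norm{z^\star}/12$.
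\end{lemma}

\begin{proof}
We show by induction that a gate at depth $r$ has Lipschitz constant at most $2B^{-4}\delta^{-r-1}$. The root gate is $2$-Lipschitz, so this holds for $r=0$. For $r\ge1$, the second argument of the minimum has Lipschitz constant at most
\[
2+\frac1{\eps\,\delta^r\tau_{r-1}}\le2+B^{-4}\delta^{-r-1}\le2B^{-4}\delta^{-r-1}
\]
by \eqref{eq:params}, which completes the induction. Thus each entry of $N_y$ is $2B^{-4}$-Lipschitz. There are fewer than $4nB\le B^2$ entries, so $N_y$ is $(1/B)$-Lipschitz. The map $N_x$ is $(1-2/n)(1+\sqrt n/B)$-Lipschitz. The sum of these two constants is at most $1-1/n$. The claims about the Lipschitz constant and strong monotonicity of $F$ now follow from \eqref{eq:F}. In particular, $F$ has a unique zero.

Strong monotonicity and $\norm{F(0)}=\eps$ give $\norm{z^\star}\le n$. The equation $F(z^\star)=0$ gives $x_1^\star=1$ and $x_{j+1}^\star=f_j(z^\star)$. Therefore
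\[
1\ge x_j^\star\ge(1-2/n)^n-n^2/B\ge0.13-0.001>1/8\qquad(1\le j\le n).
\]
It also gives $(\ii+\eps)y^\star=\eps N_y(z^\star)$, whence $\norm{y^\star}\le n/B\le1$. So $\norm{z^\star}^2\le n+1$, while $\dist(z^\star,V_{n/2})^2\ge n/128\ge(n+1)/144$.
\end{proof}

Steps~2--4 prove the following statement about a single phase.

\begin{proposition}\label{prop:phase}
Let $k_0\ge1$ and $k_0+m<n$. Suppose that $z_0=0$, $M'\le M$, and
\[
z_{t+1}\in\spn\{z_t,F(z_t)\}+V_{k_0}\qquad(0\le t<M').
\]
Then $z_{M'}\in V_{k_0+m}$.
\end{proposition}

\subsection{Step 2: Normalization and Climbs}
Fix a sequence as in Proposition~\ref{prop:phase}. Since $e_1\in V_{k_0}$, there are real numbers $\theta_t,\alpha_t$ with
\[
z_{t+1}\in\theta_tz_t-\alpha_tQz_t+\eps\alpha_tN(z_t)+V_{k_0}.
\]
If $\theta_t=\alpha_t=0$, then $z_{t+1}\in V_{k_0}$. In that case we discard the points before $z_t$, replace $z_t$ by $0$, and take $(\theta_t,\alpha_t)=(1,0)$. We may thus write $(\theta_t,\alpha_t)=g_t(\cos\psi_t,\sin\psi_t)$ with $g_t>0$ for all $t$. Define
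\[
v_t:=\frac{z_t}{g_0\cdots g_{t-1}},\qquad\ell_t:=\norm{v_t}.
\]
From now on, $x_j(t)$ and $Y_{j,\sigma}(t)$ refer to the coordinates of $v_t$. By homogeneity, for every $j>k_0$,
\begin{align}
x_j(t+1)&=\cos\psi_t\cdot x_j(t)+\eps\sin\psi_t\cdot f_{j-1}(v_t),\label{eq:x}\\
Y_{j,\sigma}(t+1)&=e^{-\ii\psi_t}\,Y_{j,\sigma}(t)+\sin\psi_t\cdot\phi_{j,\sigma}(v_t).\label{eq:Y}
\end{align}
We use only these recursions and $v_0=0$. All time intervals below lie in $[0,M']$, so they contain at most $M\le B$ steps.

Call a time $t$ \emph{$j$-visible} if $|x_j(t)|>\ell_t/B$. Then $f_j(v_t)\le|x_j(t)|$ always, and $f_j(v_t)=0$ unless $t$ is $j$-visible. Call an interval $[a,b]$ a \emph{$j$-climb} if $b$ is $j$-visible and $|x_j(b)|\ge2\ell_a$. Every climb has $a<b$.

The first lemma shows that a large value of a chain coordinate must be preceded by exponentially larger values of earlier coordinates. Its proof is where the scaling $\eps\approx1/\sqrt M$ enters.

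\begin{lemma}\label{lem:back}
Let $k_0\le j<k$ and $a\le b$. If $x_k(b)\neq0$ and $|x_k(b)|\ge2\ell_a$, then there is a $j$-climb $[a,t]$ with $t<b$ and $|x_j(t)|\ge2^{k-j}|x_k(b)|$.
\end{lemma}

\begin{proof}
The hypotheses force $a<b$. Let $\pi_t:=\prod_{s=t}^{b-1}\cos\psi_s$, with $\pi_b=1$. By \eqref{eq:x},
\begin{equation}\label{eq:unroll}
\pi_{t+1}x_k(t+1)-\pi_tx_k(t)=\eps\,\pi_{t+1}\sin\psi_t\cdot f_{k-1}(v_t).
\end{equation}
The numbers $\pi_{t+1}^2\sin^2\psi_t=\pi_{t+1}^2-\pi_t^2$ sum to at most $1$. Hence $\sum_{t=a}^{b-1}|\pi_{t+1}\sin\psi_t|\le\sqrt M$ by Cauchy--Schwarz. Summing \eqref{eq:unroll} gives
\[
|x_k(b)|\le\ell_a+\tfrac14\max_{a\le t<b}f_{k-1}(v_t).
\]
Thus $f_{k-1}(v_t)\ge2|x_k(b)|>0$ for some $t\in[a,b)$. This proves the case $j=k-1$, and repeating the argument proves the others.
\end{proof}

Call a time $t$ \emph{heavy} if $|\sin\psi_t|\ge B^{-3}$. Tiny steps can advance along the chain through cancellation, as in Proposition~\ref{prop:power}(ii). The next lemma shows that they cannot do so for more than $p$ links, because each link doubles the cost.

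\begin{lemma}\label{lem:heavy}
Let $[a,b]$ be a $k$-climb with $k\ge k_0+p+1$. Then some heavy time $t\in[a,b)$ satisfies $\ell_t\ge\ell_b/B^2$ and is $j$-visible for an index $j\in[k-p-1,k-1]$.
\end{lemma}

\begin{proof}
Suppose that no such time exists. With $\pi_t$ as in the previous proof, put $\tilde x_i(t):=\pi_tx_i(t)$ and $\tilde\ell_t:=|\pi_t|\ell_t$. Call $[a',b']\subseteq[a,b]$ an \emph{$i$-swing} if
\[
|\tilde x_i(b')-\tilde x_i(a')|\ge\frac H{2B},\qquad\text{where }H:=\max\{\tilde\ell_{a'},\tilde\ell_{b'},\ell_b\}.
\]
Since $\ell_b>0$, every swing has positive length. The interval $[a,b]$ is a $k$-swing, because for it $H=\ell_b$ and $|\tilde x_k(b)-\tilde x_k(a)|\ge|x_k(b)|/2$.

Let $[a',b']$ be an $i$-swing with $k-p\le i\le k$. Apply \eqref{eq:unroll} to coordinate $i$. Since $\eps\le1/4$, some $t\in[a',b')$ has
\[
|\pi_{t+1}\sin\psi_t|\,f_{i-1}(v_t)\ge2H/B^2.
\]
This time is $(i-1)$-visible and has $\ell_t\ge\ell_b/B^2$, so it is not heavy. Consequently $|\cos\psi_t|\ge1/2$, and
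\[
|\tilde x_{i-1}(t)|\ge\tfrac12|\pi_{t+1}|\,f_{i-1}(v_t)\ge BH\ge2H.
\]
At both endpoints $a'$ and $b'$ we have $|\tilde x_{i-1}|\le H$. Hence, across each of $[a',t]$ and $[t,b']$, the quantity $\tilde x_{i-1}$ changes by at least $|\tilde x_{i-1}(t)|/2\ge\tilde\ell_t/(2B)$. As $\tilde\ell_t\ge H$, both intervals are $(i-1)$-swings.

After $p+1$ rounds of splitting, $[a,b]$ is divided into $2^{p+1}>B$ intervals of positive length. This is impossible.
\end{proof}

\subsection{Step 3: The Markers Cannot All Be Erased}
The following lemma concerns an interval on which the norm does not rebound while a given root gate is open. On such an interval, a heavy step at a visible time leaves a lasting trace in the corresponding tree.

\begin{lemma}\label{lem:markers}
Fix $j>k_0$, an interval $[a,b]$, and $E>0$. Let $U:=\{t\in[a,b):\phi_{j,\emptyset}(v_t)>0\}$, and assume that
\begin{enumerate}[label=(\roman*)]
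\item $\ell_{t'}\le4B\ell_t$ whenever $a\le t\le t'$ and $t'\in U$;
\item $|Y_{j,\sigma}(a)|\le E$ and $|Y_{j,\sigma}(b)|\le E$ for all $\sigma\in\Sigma$.
\end{enumerate}
Then every heavy $j$-visible time $t^*\in[a,b)$ satisfies $\ell_{t^*}<2E\delta^{-(p+2)}$.
\end{lemma}

\begin{proof}
We omit the index $j$. Put $h_r:=\delta^{r+1}\ell_{t^*}$, and suppose for a contradiction that $h_{p+1}\ge2E$. For $s\in[a,b]$, let
\[
\Lambda_s:=\max\{\ell_t:t\in U,\ t\ge s\},
\]
with $\Lambda_s=0$ if the set is empty. This sequence is nonincreasing, and $\Lambda_s\le4B\ell_s$ by (i). Call a word $\sigma$ of length $r$ \emph{excited} if some $s\in[a,b]$ satisfies
\begin{equation}\label{eq:excited}
|Y_\sigma(s)|\ge\max\{h_r,\ 6\tau_r\Lambda_s\}.
\end{equation}
We prove by induction on $r$ that every word is excited. We will use two consequences of \eqref{eq:Y}:
\begin{equation}\label{eq:triangle}
\bigl||Y_\sigma(t+1)|-|Y_\sigma(t)|\bigr|\ \le\ |\sin\psi_t|\,\phi_\sigma(v_t)\ \le\ |Y_\sigma(t+1)|+|Y_\sigma(t)|.
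\end{equation}

\emph{The root.} Since $t^*$ is heavy and $j$-visible, $|\sin\psi_{t^*}|\,\phi_\emptyset(v_{t^*})\ge\ell_{t^*}/(2B^4)$. By \eqref{eq:triangle}, some $s\in\{t^*,t^*+1\}$ has $|Y_\emptyset(s)|\ge\ell_{t^*}/(4B^4)$. This is at least $h_0$. It is also at least $6\tau_0\Lambda_s$, because $6\tau_0\Lambda_s\le24B^{-5}\ell_{t^*}$.

Now let $\sigma$ have length $r\le p$ and satisfy \eqref{eq:excited} at time $s$. Write $K:=|Y_\sigma(s)|$, and note that $K\ge h_p>2E$.

\emph{The child $\sigma+$.} By (ii), there is a first time $s'\in(s,b]$ with $|Y_\sigma(s')|<K/2$. By \eqref{eq:triangle}, some $t\in[s,s')$ has $|\sin\psi_t|\,\phi_\sigma(v_t)\ge K/(2B)$. This time lies in $U$, so
\[
|Y_\sigma(t)|\ge K/2\ge3\tau_r\Lambda_s\ge3\tau_r\ell_t.
\]
By (G3), $\phi_{\sigma+}(v_t)=\phi_\sigma(v_t)$. Hence some $s_+\in\{t,t+1\}$ satisfies
\[
|Y_{\sigma+}(s_+)|\ge\frac K{4B}\ge\max\{h_{r+1},\ 6\tau_{r+1}\Lambda_{s_+}\}.
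\]

\emph{The child $\sigma-$.} Let $s_-$ be the first time $t\in U\cap[a,s)$ with $|Y_\sigma(t)|>\tau_r\ell_t$, and let $s_-=s$ if there is none. Write $K':=|Y_\sigma(s_-)|$. In both cases,
\[
K'\ge\frac{\tau_r\Lambda_{s_-}}{4B}.
\]
By \eqref{eq:triangle} and (G1), $K\le K'+B\Lambda_{s_-}\le5B^2K'/\tau_r$. Together with \eqref{eq:params}, this gives $K'\ge2\delta K\ge2h_{r+1}\ge4E$.

The gates $\phi_{\sigma-}$ and $\phi_\sigma$ agree at all times in $[a,s_-)$. Indeed, (G2) applies on $U$, and both gates vanish off $U$. By \eqref{eq:Y}, the modulus of $Y_{\sigma-}-Y_\sigma$ is therefore constant on $[a,s_-]$, and by (ii) it is at most $2E$. Thus
\[
|Y_{\sigma-}(s_-)|\ge K'-2E\ge K'/2\ge\max\{h_{r+1},\ 6\tau_{r+1}\Lambda_{s_-}\}.
\]
This completes the induction.

By (G1), at most one leaf of $\Sigma$ has a positive gate at any given time. There are $2^{p+1}$ leaves and at most $2^p$ steps, so the gate of some leaf $\sigma$ vanishes throughout $[a,b)$. Then $|Y_\sigma|$ is constant on $[a,b]$ and is at most $E<h_{p+1}$. This leaf is not excited, which is the desired contradiction.
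\end{proof}

\subsection{Step 4: Deep Climbs Take Exponential Time}

\begin{lemma}\label{lem:double}
If $k\ge k_0+8p^3$, then every $k$-climb contains two $(k-8p^3)$-climbs with disjoint interiors.
\end{lemma}

\begin{proof}
Let $[a,b]$ be a $k$-climb. Multiplying all $v_t$ by one positive constant preserves \eqref{eq:x} and \eqref{eq:Y}, so we may assume $\ell_b=1$. Then $\ell_a\le1$ and $|x_k(b)|>1/B$.

Lemma~\ref{lem:back} gives a $(k-7p^3)$-climb $[a,b']\subseteq[a,b]$ with $\ell_{b'}\ge2^{7p^3}/B=B^{7p^2-1}$. Apply Lemma~\ref{lem:heavy} to this climb. We obtain an index $j\ge k-7p^3-p-1>k-8p^3\ge k_0$ and a heavy $j$-visible time $t^*\in[a,b)$ with
\begin{equation}\label{eq:high}
\ell_{t^*}\ge B^{7p^2-3}.
\end{equation}
Let $U:=\{t\in[a,b):\phi_{j,\emptyset}(v_t)>0\}$, so that $|x_j(t)|>\ell_t/(2B)$ on $U$. Let $a'$ be the first time in $U$ with $\ell_{a'}\ge4B$. It exists, and $a'\le t^*$. Since $|x_j(a')|>2\ge2\ell_a$, Lemma~\ref{lem:back} gives a $(k-8p^3)$-climb inside $[a,a']$.

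We claim that there are times $a'\le t\le t'$ with $t'\in U$ and $\ell_{t'}>4B\ell_t$. For such times $|x_j(t')|>2\ell_t$, so Lemma~\ref{lem:back} gives the second climb inside $[t,t']$.

If the claim fails, then condition (i) of Lemma~\ref{lem:markers} holds on $[a',b]$. We check condition (ii). At times $a$ and $b$, every marker satisfies
\[
|Y_{j,\sigma}|\le\frac1{\eps\,\delta^{p+2}}\le B\delta^{-(p+2)}.
\]
By the choice of $a'$, each step in $[a,a')$ increases $|Y_{j,\sigma}|$ by at most $4B$, for a total of at most $4B^2$. So (ii) holds on $[a',b]$ with $E:=2B\delta^{-(p+2)}$. Lemma~\ref{lem:markers} now yields
\[
\ell_{t^*}<4B\delta^{-2(p+2)}\le B^{6p^2+12p+2}.
\]
Since $p\ge13$, this contradicts \eqref{eq:high}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Suppose that $x_k(t)\neq0$ for some $k>k_0+m$ and some $t\le M'$. Since $\ell_0=0$, Lemma~\ref{lem:back} gives a $(k_0+m)$-climb. Recall that $m=8p^3(p+1)$. After $p+1$ rounds of Lemma~\ref{lem:double}, we have $2^{p+1}>M$ climbs with disjoint interiors, which is impossible.

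Hence $x_k(t)=0$ at all times for every $k>k_0+m$. The gates $\phi_{k,\sigma}(v_t)$ then vanish, and \eqref{eq:Y} keeps the markers $Y_{k,\sigma}$ at zero. Thus $z_{M'}\in V_{k_0+m}$.
\end{proof}

\subsection{Step 5: From One Phase to a Convex-Concave Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider first an $S$-phase run from $z_0=0$ for the operator \eqref{eq:F}. When $A=0$, subdividing a phase preserves the conditions of Definition~\ref{def:run}. We may therefore cut the run into at most $S+(T+1)/M\le2S$ phases, each with at most $M$ points.

Suppose that a phase begins at $s$ and that $W_s\subseteq V_{k_0}$, where $k_0\ge1$. After we prepend the point $0$, each initial segment of this phase satisfies the recursion in Proposition~\ref{prop:phase}. All points of the phase thus lie in $V_{k_0+m}$, and by \eqref{eq:chain} their operator values lie in $V_{k_0+m+1}$. Starting from $W_0\subseteq V_1$, we conclude that
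\[
W_{T+1}\subseteq V_{1+2S(m+1)}=V_{n/2}.
\]
By Lemma~\ref{lem:instance}, every $z\in W_{T+1}$ satisfies $\norm{z-z^\star}\ge\norm{z^\star}/12$.

Next we realize $F$ as the restriction of a saddle operator to a diagonal. Representations of this kind go back to Krauss \cite{Kra85}; we need one that keeps the Lipschitz constant. On the diagonal $D:=\{(z,z)\}$, set $f:=0$ and $G(z,z):=(N(z),-N(z))$. The values of $G$ are orthogonal to $D$, and $G$ is $q$-Lipschitz on $D$ with $q=1-1/n$. So Proposition~\ref{prop:wells} gives a function $P$ with $q$-Lipschitz gradient and $\nabla P=G$ on $D$. Define
\[
\Phi(\xi,\zeta):=\ip\xi{Q\zeta}+\eps\Bigl(\tfrac12\norm\xi^2-\tfrac12\norm\zeta^2-P(\xi,\zeta)-\ip{e_1}{\xi-\zeta}\Bigr).
\]
This function is $(\eps/n)$-strongly convex in $\xi$ and $(\eps/n)$-strongly concave in $\zeta$. Its saddle operator is
\[
\widehat F(\xi,\zeta)=(Q\zeta,Q\xi)+\eps\bigl(\xi-\nabla_\xi P-e_1,\ \zeta+\nabla_\zeta P-e_1\bigr).
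\]
It is $2$-Lipschitz and $(\eps/n)$-strongly monotone, and $\widehat F(z,z)=(F(z),F(z))$. Hence the saddle point is $(z^\star,z^\star)$, and every run for $\widehat F$ from the origin is the diagonal copy of a run for $F$. The distance bound carries over to $\widehat F$.

Finally, replace $\Phi$ by $\frac L2\eta^2\Phi(\cdot/\eta)$ with $\eta:=R/(\sqrt2\norm{z^\star})$. This only rescales the runs. The new saddle operator is $L$-Lipschitz, its zero has norm $R$, and it is strongly monotone with
\[
\mu=\frac{L\eps}{2n}=\frac L{8n\sqrt M}\ge\frac{cL}{\sqrt{ST}\,\log^4(2T)}.
\]
Here we used $M\le3T/S$, $n=O(Sp^4)$, and $p=O(\log(2T))$. The residual bound in \eqref{eq:lower} follows from the distance bound and strong monotonicity. The dimension is $O(nB)$, which is polynomial in $T$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}
Each phase approximates one resolvent of $F+A$, and the phases are linked by an anchored outer iteration. This use of approximate resolvents follows Diakonikolas \cite{Dia20}; see also the anchored extra-proximal methods of Jiang and Yoon \cite{JY26}. The look-ahead point and the potential are those of the fast extragradient method \cite{LK21,COZ24}. Taking Proposition~\ref{prop:cz} as the inner guarantee avoids any logarithmic loss.

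\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translate so that $z_0=0$. If $T+1<900^2$, then $S<900^2$ and Proposition~\ref{prop:cz} already gives the result. Otherwise, set
\[
S':=\min\Bigl\{S,\Bigl\lfloor\frac{T+1}{900^2}\Bigr\rfloor\Bigr\},\qquad M:=\Bigl\lfloor\frac{T+1}{S'}\Bigr\rfloor\ge900^2,\qquad\lambda:=\frac{\sqrt M}{900L}.
\]
Cut $\{0,\dots,T\}$ into $S'$ phases with at least $M$ points each.

\emph{The method.} Let $u_0=w_0=0$. For $i=0,\dots,S'-1$, define
\[
q_i:=\frac i{i+1}u_i,\qquad\hat q_i:=\frac i{i+1}(u_i-\lambda w_i),\qquad F_i(z):=F(z)+\frac{z-q_i}\lambda.
\]
In phase $i$, apply the method of Proposition~\ref{prop:cz} to $F_i+A$, with Lipschitz constant $L+1/\lambda$ and with $\hat q_i$ as both initial point and anchor. Let $u_{i+1}$ be the last point of the phase, let $c\in A(u_{i+1})$ be the vector from that proposition, and put $w_{i+1}:=F(u_{i+1})+c$.

Each step has the form \eqref{eq:run}, with an anchor on the segment between $q_i$ and $\hat q_i$. Both of these points lie in the span available at the start of the phase. So this is an $S$-phase run, and $z_T=u_{S'}$.

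\emph{One phase.} The operator $F_i+A$ has the zero $u^\circ:=J_{\lambda(F+A)}(q_i)$. Put $r:=\lambda w_{i+1}+u_{i+1}-q_i=\lambda(F_i(u_{i+1})+c)$. Since $\lambda L\ge1$, Proposition~\ref{prop:cz} gives
\[
\norm r\le\frac{224(\lambda L+1)}{\sqrt M}\norm{\hat q_i-u^\circ}\le\tfrac12\norm{\hat q_i-u^\circ}.
\]
Also $u_{i+1}=J_{\lambda(F+A)}(q_i+r)$, so $\norm{u_{i+1}-u^\circ}\le\norm r$. By the triangle inequality,
\begin{equation}\label{eq:relative}
\norm{u_{i+1}-\hat q_i}\ge\norm{\hat q_i-u^\circ}-\norm r\ge\norm r.
\end{equation}

\emph{The potential.} Let $\Psi_i:=\frac{\lambda i^2}2\norm{w_i}^2+i\ip{w_i}{u_i}$. Expanding the squares verifies the identity
\[
\Psi_{i+1}-\Psi_i+i(i+1)\ip{w_{i+1}-w_i}{u_{i+1}-u_i}=\frac{(i+1)^2}{2\lambda}\Bigl(\norm r^2-\norm{u_{i+1}-\hat q_i}^2\Bigr).
\]
The right side is nonpositive by \eqref{eq:relative}. The term with coefficient $i(i+1)$ vanishes for $i=0$, and it is nonnegative for $i\ge1$ by monotonicity of $F+A$. Hence $\Psi_{S'}\le\Psi_0=0$. Using monotonicity once more,
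\[
\frac{\lambda S'}2\norm{w_{S'}}^2\le-\ip{w_{S'}}{u_{S'}}\le-\ip{w_{S'}}{z^\star}\le R\norm{w_{S'}}.
\]
Since $M\ge T/(2S')$ and $S'\ge S/(2\cdot900^2)$, we conclude that
\[
\rtan_{F,A}(z_T)\le\norm{w_{S'}}\le\frac{1800\,LR}{S'\sqrt M}\le\frac{CLR}{\sqrt{ST}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{GPDO20}
\small
\bibitem[AP25]{AP25} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem[ASAI25]{ASAI25} K.~Abe, M.~Sakamoto, K.~Ariu, and A.~Iwasaki. Boosting perturbed gradient ascent for last-iterate convergence in games. \emph{ICLR}, 2025.
\bibitem[Ben73]{Ben73} C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17, 1973.
\bibitem[CDHS20]{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
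\bibitem[COZ24]{COZ24} Y.~Cai, A.~Oikonomou, and W.~Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. \emph{ICML}, 2024.
\bibitem[CZ26]{CZ26} Y.~Cai and W.~Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.
\bibitem[Dia20]{Dia20} J.~Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. \emph{COLT}, 2020.
\bibitem[GPDO20]{GPDO20} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. \emph{COLT}, 2020.
\bibitem[Hal67]{Hal67} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the American Mathematical Society}, 73, 1967.
\bibitem[JH26]{JH26} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
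\bibitem[JY26]{JY26} R.~Jiang and T.~Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem[KG22]{KG22} D.~Kovalev and A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
\bibitem[Kor76]{Kor76} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\bibitem[Kra85]{Kra85} E.~Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Analysis}, 9, 1985.
\bibitem[LeG09]{LeG09} E.~Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geometric and Functional Analysis}, 19, 2009.
\bibitem[LK21]{LK21} S.~Lee and D.~Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2021.
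\bibitem[MC26]{MC26} J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
\bibitem[Pop80]{Pop80} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 28, 1980.
\bibitem[RYY19]{RYY19} E.~K. Ryu, K.~Yuan, and W.~Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
\bibitem[SA25]{SA25} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem[SST+26]{SST26} A.~Surina, A.~Suggala, G.~Tsoukalas, A.~Kovsharov, S.~Shirobokov, F.~J.~R. Ruiz, P.~Kohli, and S.~Chaudhuri. An improved last-iterate convergence rate for anchored gradient descent ascent. arXiv:2604.03782, 2026.
\bibitem[Wel73]{Wel73} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{Journal of Differential Geometry}, 8, 1973.
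\bibitem[WS16]{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[YR21]{YR21} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
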